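\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Approximation Threshold of Linear Robust Least Squares\\ with Binary Uncertain Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear Binary Robust Least Squares (BRLS) problem of Zhou and Chen. For a general noise matrix, their method finds a point whose worst-case squared residual is within a factor $\pi/2+\eta$ of the optimum, and estimating the optimum within a factor below $\pi/2$ is NP-hard. We show that a better point can nevertheless be computed. A deterministic polynomial-time projected gradient method on moment matrices attains the factor $\rho^*+\eta$, where $\rho^*$ is the value of an extremal problem for random vectors in $\R^3$ and $1.2<\rho^*<1.3$. Under the planted satisfiability conjecture of Feldman, Perkins and Vempala, no polynomial-time algorithm attains a factor below $\rho^*$. Assuming only $\mathrm{P}\ne\mathrm{NP}$, there is no approximation scheme. In the submodular case we raise the approximate minimax ratio from $1/3$ to $0.874$. In the supermodular case we obtain an exact solution from one convex program.
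\end{abstract}

\section{Introduction}

When observations may be corrupted by an adversary, it is natural to fit a model by minimizing the largest residual that the corruption can cause \cite{ChenKelley,ElGhaoui}. For corruptions built from finitely many on/off patterns, Zhou and Chen \cite{ZhouChen} introduced the problem
\begin{equation}\label{BRLS}
\min_{x\in\mathcal X}\max_{y\in\{0,1\}^n}\Theta(x,y):=\frac12\|F(x)-Cy\|^2. \tag{BRLS}
\end{equation}
Here $\mathcal X\subseteq\R^m$ is compact and convex, and $C=(c_1,\dots,c_n)\in\R^{r\times n}$ is nonzero. Throughout this paper $F:\R^m\to\R^r$ is affine. Two examples from \cite{ZhouChen} indicate the scope of the model.

\paragraph{1. Unreliable labels and faults.} The column $c_i$ is the effect of one flipped label or one fault, and $y_i$ records whether it occurs.

\paragraph{2. Noise in a hypercube.} Since $\Theta(x,\cdot)$ is convex, allowing $y\in[0,1]^n$ leaves the inner maximum unchanged. Our results therefore also apply to the linear case of the model of Chen and Kelley \cite{ChenKelley}.

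\medskip
Write $\varphi(x)=\max_y\Theta(x,y)$ and $\varphi^*=\min_{x\in\mathcal X}\varphi(x)$. The guarantees of \cite{ZhouChen} use the following notion, which builds on \cite{Adibi}.

\begin{definition}[\cite{ZhouChen}]
A feasible pair $(\hat x,\hat y)$ is an $(\alpha,\epsilon)$-approximate minimax point if
\begin{equation}\label{eq:old}
\alpha\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi^*/\alpha+\epsilon .
\end{equation}
It is a global minimax point if this holds with $\alpha=1$ and $\epsilon=0$.
\end{definition}

The matrix $C$ is \emph{acute} if $c_i^\top c_j\ge0$ for all $i\ne j$, and \emph{obtuse} if $c_i^\top c_j\le0$ for all $i\ne j$. The inner objective is then supermodular or submodular, respectively. Using $O(\epsilon^{-2})$ projected gradient steps, Zhou and Chen obtain $\alpha=1$ for acute $C$, $\alpha=1/3$ for obtuse $C$, and $\alpha=2/\pi-\eta$ for general $C$ \cite[Theorems 3.8 and 4.2, Corollary 4.5]{ZhouChen}.

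In \eqref{eq:old}, one constant measures both the perturbation $\hat y$ and the estimate $\hat x$. We measure the estimate separately.

\begin{definition}
A point $\hat x\in\mathcal X$ is a $\rho$-approximate robust solution if $\varphi(\hat x)\le\rho\varphi^*$.
\end{definition}

For general $C$, the method of \cite{ZhouChen} gives $\rho$ arbitrarily close to $\pi/2\approx1.571$, and there is an obstacle at that value. Bri\"et, Regev and Saket \cite{BRS} proved that the maximum of a positive semidefinite quadratic form on $\{\pm1\}^n$ is NP-hard to approximate with any ratio above $2/\pi$. Take $\mathcal X$ to be a single point. It follows that, unless $\mathrm P=\mathrm{NP}$, the left inequality in \eqref{eq:old} cannot be improved, and no efficiently computable lower bound is always within a factor $\rho<\pi/2$ of $\varphi^*$.

We avoid this obstacle by never evaluating the lower bound that the analysis uses. Each iteration constructs a quadratic polynomial whose value at \emph{every} binary perturbation gives a lower bound on $\varphi^*$. A regret argument shows that these bounds are strong, on average, at the worst perturbation for the final estimate. The algorithm does not need to find that perturbation.

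The closest earlier result is that of \cite{ZhouChen}, whose constant comes from Nesterov's theorem \cite{Nesterov}. Semidefinite relaxations for robust least squares and Chebyshev centers appear in \cite{ElGhaoui,Eldar}, and orthogonal columns are treated in \cite{ChenKelley}. We know of no earlier factor below $\pi/2$ for general $C$. Our algorithm uses Zinkevich's regret bound \cite{Zinkevich}, which was applied to robust optimization in \cite{BenTal}. It also uses biased Gaussian rounding as in \cite{LLZ}, and the idea of generating a valid inequality from the current relaxed solution as in \cite{Carr}. Obtaining an algorithm and a matching lower bound from one duality follows the pattern of Raghavendra \cite{Raghavendra}. The contrast between one Boolean direction and many Gaussian directions comes from \cite{KhotNaor,BRS}, and the Hadamard predicate comes from \cite{ST}.

This paper makes three contributions.
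\begin{enumerate}
\item We define a constant $\rho^*$ and prove that $1.2<\rho^*<1.299$. For every $C$ and every fixed $\eta>0$, we compute in deterministic polynomial time a pair with
\[
(2/\pi-\eta)\,\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi(\hat x)\le(\rho^*+\eta)\,\varphi^* .
\]
This result is unconditional (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item We show that $\rho^*$ is the best possible factor, assuming a conjecture of Feldman, Perkins and Vempala \cite{FPV} (Theorem~\ref{thm:hard}). Some factor above $1$ is NP-hard (Proposition~\ref{prop:apx}).
\item For obtuse $C$ we obtain $\alpha=0.874$. For acute $C$ and polyhedral $\mathcal X$ we compute a global minimax point exactly. Both results are short reductions to known algorithms.
\end{enumerate}

Section~\ref{sec:structure} centers the problem and introduces $\rho^*$. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:sign} treats acute and obtuse matrices, and Section~\ref{sec:concl} concludes.

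\section*{Notation}

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for a coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\operatorname{Proj}$ is the corresponding projection. We set $\sgn0=1$. The letter $N$ denotes a standard normal variable independent of everything else. For fixed $a$, the function $\sigma\mapsto\E|a+\sigma N|$ is even and convex, so it is nondecreasing in $|\sigma|$.

\section{Structural Properties of the Worst-Case Residual}\label{sec:structure}

We first put the problem in a symmetric form. We then define the constant that governs its approximability.

\subsection{The Centered Formulation}

Let $s=2y-\mathbf 1$, $B=(b_1,\dots,b_n)=-C/2$ and $g(x)=F(x)-C\mathbf 1/2$. Then $F(x)-Cy=g(x)+Bs$. Define
\[
\Phi(g)=\max_{s\in\{\pm1\}^n}\|g+Bs\|^2,\qquad h(\theta)=\sum_{i=1}^n|b_i^\top\theta| .
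\]
Thus $\Phi(g(x))=2\varphi(x)$. Fix a minimizer $x^*$ of $\varphi$, and put $g^*=g(x^*)$ and $\Phi^*=\Phi(g^*)$. Exchanging maxima gives, for every $\rho>0$,
\begin{equation}\label{eq:dual}
\sqrt{\Phi(g)}=\max_{\|\theta\|=1}\{g^\top\theta+h(\theta)\},\qquad
\rho\,\Phi(g)=\max_{\theta\in\R^r}\Big\{2g^\top\theta+2h(\theta)-\frac{\|\theta\|^2}{\rho}\Big\}.
\end{equation}
Averaging over $s$ gives
\begin{equation}\label{eq:avg}
\Phi(g)\ge\|g\|^2+\sum_i\|b_i\|^2 .
\end{equation}
Symmetry alone already gives a factor below $\pi/2$.

\begin{proposition}\label{prop:ls}
Every minimizer $x^\circ$ of $\|g(x)\|$ over $\mathcal X$ is a $4/3$-approximate robust solution.
\end{proposition}

\begin{proof}
Put $g^\circ=g(x^\circ)$. Optimality gives $(g^\circ)^\top(g^*-g^\circ)\ge0$, that is, $\|g^\circ-g^*/2\|\le\|g^*\|/2$. For $z=Bs$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\|g^\circ+z\|^2&\le\Big(\|z+\tfrac12g^*\|+\tfrac12\|g^*\|\Big)^2
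\le\tfrac43\Big(\|z+\tfrac12g^*\|^2+\tfrac34\|g^*\|^2\Big)\\
&=\|g^*+z\|^2+\tfrac13\|g^*-z\|^2\le\tfrac43\Phi^*. \qedhere
\end{align*}
\end{proof}

\begin{example}
Let $\mathcal X=[-1,1]$, $g(x)=(1,x)^\top$ and $B=(1,\sqrt2)^\top$. Then $\Phi(g(0))=6$ and $\Phi(g(-1/\sqrt2))=9/2$. So $4/3$ is exact for centered least squares.
\end{example}

\subsection{Admissible Triples and the Constant $\rho^*$}

The preceding proof tests $g^*$ against the perturbations $s$ and $-s$. To do better, we test it against perturbations that combine three ingredients: a known direction, the unknown $s$, and Gaussian noise. The following triple specifies their weights.

\begin{definition}\label{def:adm}
A square-integrable random vector $(U,V,W)\in\R^3$ is \emph{admissible} if $\E U=1$, $\E V=0$, and
\begin{equation}\label{eq:adm}
\E|\beta+\xi|\le\E|U\beta+V\xi+W\sigma N|
\end{equation}
for every $\beta\in\R$ and every mean-zero variable $\xi$ that takes at most two values and is independent of $(U,V,W)$. Here $\sigma^2=\E\xi^2$. The \emph{cost} of a triple is $\max\{\E U^2,\ \E V^2+\E W^2\}$. The constant $\rho^*$ is the infimum of the costs of admissible triples.
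\end{definition}

The algorithm needs a triple with a finite description.

\begin{lemma}\label{lem:finite}
For every $\eta>0$, some admissible triple of cost below $\rho^*+\eta$ has finite rational support and rational probabilities.
\end{lemma}

\begin{proof}
Start from an admissible $T$ of cost below $\rho^*+\eta$. Put $\omega=\max\{1,\|T\|/a\}$, and consider $(\E\omega)T/\omega$ under the probability measure with density $\omega/\E\omega$. This vector is bounded. Expectations of positively homogeneous functions of degree one are unchanged, so it is admissible. The cost grows by a factor at most $\E\omega$, which tends to $1$ as $a\to\infty$. After multiplying $W$ by an independent random sign, the mean is $(1,0,0)$.

The right side of \eqref{eq:adm} is the expectation of a convex function of the triple. Hence unbiased random rounding preserves admissibility. Round to a fine rational grid, and fix a rational simplex containing the new support. Lower each probability slightly to a rational number. The removed part has rational mass and rational barycenter. Round that part, without bias, to the vertices of the simplex. The resulting weights depend only on its mass and barycenter, so they are rational. Each step changes the cost by as little as we wish.
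\end{proof}

To estimate $\rho^*$ we need a Gaussian inequality. For $|a|<1$, define $\tau=\tau(a)$ by $\E\sgn(N+\tau)=a$, and set
\[
I(a)=\E[N\sgn(N+\tau)]=\sqrt{2/\pi}\,e^{-\tau^2/2},\qquad I(\pm1)=0 .
\]
If $|f|\le1$ and $\E f(N)=a$, then $|\E Nf(N)|\le I(a)$. This follows by taking expectations in $f(N)(\tau\pm N)\le|\tau\pm N|$.

\begin{lemma}\label{lem:gauss}
For $|a|\le1$ and $|p|\le1$, we have $I(a)^2\le\frac2\pi(1-a^2)$ and $I(0.9p)\ge\frac{11}{15}\sqrt{1-p^2}$.
\end{lemma}

\begin{proof}
It suffices to consider $0\le a<1$. The square $[-\tau,\tau]^2$ lies in the disc of radius $\sqrt2\tau$. Comparing Gaussian measures gives $a^2\le1-e^{-\tau^2}$, which is the first claim.

Differentiation in $a$ gives $\tau'=1/I\ge\sqrt{\pi/2}\,(1+\tau^2/2)$ and $I'=-\tau$. Hence $\tau\ge\sqrt{\pi/2}\,a$, and then $\tau\ge\sqrt{\pi/2}\,(a+\pi a^3/12)$. Therefore
\[
(I^2)''=2\tau^2-2\ge-2+\pi a^2+\frac{\pi^2}{6}a^4,\qquad
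I(a)^2\ge\frac2\pi-a^2+\frac{\pi}{12}a^4+\frac{\pi^2}{180}a^6 .
\]
Take $a=0.9|p|$ and $u=a^2$. Since $u^3\ge u^2-u/4$,
\begin{align*}
I(a)^2-\tfrac{121}{225}(1-p^2)&\ge0.0988-0.3361u+0.2617u^2+0.0548u^3\\
&\ge0.0988-0.3498u+0.3165u^2 .
\end{align*}
The last quadratic has negative discriminant, so it is positive.
\end{proof}

\begin{proposition}\label{prop:bounds}
We have $1.2<443/369\le\rho^*<1.299$.
\end{proposition}

\begin{proof}
\textbf{Upper bound.} Let $(U,V,W)$ take the values
\begin{equation}\label{eq:explicit}
\frac{(0.62,\ 0.45,\ 0)}{0.481},\qquad\frac{(-0.02,\ -0.33,\ 0)}{0.197},\qquad\frac{(0.4,\ -0.12,\ 0.3)}{0.322},
\end{equation}
each with probability equal to its denominator. Then $\E U=1$, $\E V=0$, and both $\E U^2$ and $\E V^2+\E W^2$ are below $1.2981$.

Given $\beta$ and $\xi$, put $S=\sgn(\beta+\xi)$, $p=\E S$ and $\gamma=\E S\xi$. Then $\E|\beta+\xi|=\beta p+\gamma$ and $\gamma\le\sigma\sqrt{1-p^2}$. The right side of \eqref{eq:adm} equals
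\[
\E|0.62\beta+0.45\xi|+\E|0.02\beta+0.33\xi|+\E|0.4\beta-0.12\xi+0.3\sigma N| .
\]
Testing against $S$ shows that the first two terms sum to at least $0.64\beta p+0.78\gamma$. Testing against $\sgn(N+\tau(0.9p))$ and using Lemma~\ref{lem:gauss}, the third is at least
\[
0.36\beta p+0.3\sigma I(0.9p)\ge0.36\beta p+0.22\gamma .
\]
So the triple is admissible.

\textbf{Lower bound.} Let $\xi_0$ equal $1/\sqrt2$ with probability $4/5$ and $-2\sqrt2$ otherwise. It has mean $0$ and variance $2$. We claim that for all real $u,v,w$,
\begin{equation}\label{eq:claim}
8u-3\sqrt2\,v+25\,\E|u+v\xi_0+w\sqrt2N|\le\sqrt{1107\,(u^2+v^2+w^2)} .
\end{equation}
Let $a$ and $a'$ be the conditional means of $\sgn(u+v\xi_0+w\sqrt2N)$ given $\xi_0>0$ and $\xi_0<0$. The left side of \eqref{eq:claim} is $uz_1+vz_2+wz_3$, where
\[
z_1=8+20a+5a',\quad z_2=\sqrt2\,(10a-10a'-3),\quad|z_3|\le\sqrt2\,\big(20I(a)+5I(a')\big).
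\]
Put $P=600(1-a^2)+225(1-a'^2)$. By Lemma~\ref{lem:gauss} and Cauchy--Schwarz,
\[
z_3^2\le\frac4\pi\Big(\frac{400}{600}+\frac{25}{225}\Big)P=\frac{28}{9\pi}P\le P .
\]
The function $z_1^2+z_2^2+P$ is affine in each of $a$ and $a'$. Its values at the corners of $[-1,1]^2$ are $1107$, $1107$, $1107$ and $307$. This proves \eqref{eq:claim}.

Now let $(U,V,W)$ be admissible with cost $\rho$. Average \eqref{eq:claim} at $(23U,20\sqrt2V,20\sqrt2W)$, and apply \eqref{eq:adm} with $\beta=23$ and $\xi=20\sqrt2\,\xi_0$. We get
\[
1329=8\cdot23+25\,\E|23+20\sqrt2\,\xi_0|\le\sqrt{1107\,(529+800)\rho}.
\]
Hence $\rho\ge1329/1107=443/369$.
\end{proof}

\section{Linear BRLS with General Noise Matrices}\label{sec:alg}

Fix a finitely supported admissible triple $(U,V,W)$ of cost at most $\rho\le2$, for example \eqref{eq:explicit}. We turn it into an algorithm with factor $\rho+\epsilon$.

We begin with a normalization. Let $R=\|g(x^\circ)\|+\sum_i\|b_i\|$, with $x^\circ$ as in Proposition~\ref{prop:ls}. By \eqref{eq:avg} and Cauchy--Schwarz,
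\[
\|g^*\|^2\le\Phi^*\le R^2\le(n+1)\Phi^* .
\]
After dividing $F$ and $C$ by $R$, we may assume that
\begin{equation}\label{eq:norm}
\sum_i\|b_i\|\le1,\qquad\Phi^*\ge\frac1{n+1},\qquad x^*\in\mathcal X_1:=\{x\in\mathcal X:\|g(x)\|\le1\}.
\end{equation}

\subsection{Lower Bounds from a Moment Matrix}

Index symmetric matrices of order $1+n+r$ by the entries of $(1,s,\theta)$, with index $0$ for the first entry. Let
\[
\mathcal M=\{M\succeq0:\ M_{00}=1,\ M_{s_is_i}=1\ (i\in[n]),\ \tr M_{\theta\theta}\le4\}.
\]
This set is compact and convex, with diameter at most $\Delta:=2(n+5)$. For a polynomial $q(s,\theta)$ of degree at most two, let $\E_Mq$ be the number obtained by replacing each monomial by the corresponding entry of $M$.

For $M\in\mathcal M$, define $\mu=\E_M\theta$, $\Sigma=M_{\theta\theta}-\mu\mu^\top$, and
\[
p_i=\E_Ms_i,\qquad\beta_i=b_i^\top\mu,\qquad\sigma_i^2=b_i^\top\Sigma b_i,\qquad\gamma_i=\E_M\big[s_i\,b_i^\top(\theta-\mu)\big].
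\]
Since $M\succeq0$, we have $\Sigma\succeq0$, $|p_i|\le1$ and $\gamma_i^2\le(1-p_i^2)\sigma_i^2$. Put
\[
\xi_i(s_i)=\frac{\gamma_i(s_i-p_i)}{1-p_i^2},
\]
with $\xi_i=0$ if $|p_i|=1$. A random sign $S_i$ of mean $p_i$ then satisfies
\begin{equation}\label{eq:local}
\E\xi_i(S_i)=0,\qquad\E S_i\xi_i(S_i)=\gamma_i,\qquad\E\xi_i(S_i)^2\le\sigma_i^2 .
\end{equation}

Let $\Gamma$ be a centered Gaussian vector with covariance $\Sigma$, independent of $(U,V,W)$. Define
\[
\theta'=U\mu+V(\theta-\mu)+W\Gamma,
\]
and let $f_i$ be the random affine function determined by
\[
f_i(s_i)=\sgn\big(U\beta_i+V\xi_i(s_i)+Wb_i^\top\Gamma\big)\qquad\text{for }s_i=\pm1 .
\]
Choose $x_M\in\arg\min_{x\in\mathcal X_1}\mu^\top g(x)$ and write $g_M=g(x_M)$. Finally, set
\begin{align*}
\ell_M(s,\theta)&=2g_M^\top\mu+\E\Big[2\sum_if_i(s_i)\,b_i^\top\theta'-\frac{\|\theta'\|^2}{\rho}\Big],\\
q_M(s,\theta)&=2(g_M+Bs)^\top\theta-\|\theta\|^2-\ell_M(s,\theta),
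\end{align*}
where $\E$ averages over $(U,V,W,\Gamma)$. Both are polynomials of degree at most two. Let $A_M$ be the symmetric coefficient matrix of $q_M$ with the constant term omitted. Then
\[
\E_{M'}q_M-\E_Mq_M=\langle A_M,M'-M\rangle\qquad(M'\in\mathcal M).
\]

\begin{lemma}\label{lem:key}
For every $M\in\mathcal M$:
\begin{enumerate}
\item[(a)] $\ell_M(s,\theta)\le\rho\,\Phi^*$ for all $s\in\{\pm1\}^n$ and $\theta\in\R^r$;
\item[(b)] $\E_Mq_M\le0$;
\item[(c)] $\|A_M\|\le\Lambda:=30+\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\E U=1$ and $\E V=0$, we have $\E\theta'=\mu$ for every $\theta$. Hence $g_M^\top\mu\le(g^*)^\top\mu=\E(g^*)^\top\theta'$. Also $|f_i(s_i)|=1$. By \eqref{eq:dual},
\[
\ell_M(s,\theta)\le\E\Big[2(g^*)^\top\theta'+2h(\theta')-\frac{\|\theta'\|^2}\rho\Big]\le\rho\,\Phi^* .
\]

(b) The terms containing $g_M$ cancel under $\E_M$. The squared norms satisfy
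\begin{equation}\label{eq:b1}
\E\,\E_M\|\theta'\|^2=(\E U^2)\|\mu\|^2+(\E V^2+\E W^2)\tr\Sigma\le\rho\,\E_M\|\theta\|^2 .
\end{equation}
For fixed $(U,V,W,\Gamma)$, write $f_i(s_i)=u_i+v_is_i$. By \eqref{eq:local},
\begin{align*}
\E_M\big[f_i(s_i)\,b_i^\top\theta'\big]&=(u_i+v_ip_i)(U\beta_i+Wb_i^\top\Gamma)+v_iV\gamma_i\\
&=\E_{S_i}\big[f_i(S_i)\big(U\beta_i+V\xi_i(S_i)+Wb_i^\top\Gamma\big)\big]\\
&=\E_{S_i}\big|U\beta_i+V\xi_i(S_i)+Wb_i^\top\Gamma\big| .
\end{align*}
The Gaussian variable $b_i^\top\Gamma$ has variance $\sigma_i^2\ge\E\xi_i(S_i)^2$. Admissibility therefore gives
\begin{equation}\label{eq:b2}
\E\,\E_M\big[f_i(s_i)\,b_i^\top\theta'\big]\ge\E|\beta_i+\xi_i(S_i)|\ge p_i\beta_i+\gamma_i=\E_M\big[s_i\,b_i^\top\theta\big].
\end{equation}
Summing \eqref{eq:b2} over $i$ and using \eqref{eq:b1} proves (b).

(c) Write $\theta'=\zeta+V\theta$, where $\zeta=(U-V)\mu+W\Gamma$. Then $\E\|\zeta\|^2\le4\rho(\|\mu\|^2+\tr\Sigma)\le16\rho$, and $|u_i|,|v_i|\le1$. Up to a constant, $q_M$ equals
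\begin{multline}\label{eq:coeff}
2\Big(g_M-\sum_i\E[u_iV]b_i+\frac{\E[V\zeta]}\rho\Big)^{\!\top}\theta-2\sum_i\E[v_ib_i^\top\zeta]\,s_i\\
+2\sum_i\big(1-\E[v_iV]\big)s_i\,b_i^\top\theta-\Big(1-\frac{\E V^2}\rho\Big)\|\theta\|^2 .
\end{multline}
By \eqref{eq:norm} and $\rho\le2$, the coefficient matrices of these four terms have norms at most $13$, $12$, $5$ and $\sqrt r$.
\end{proof}

\subsection{The Projected Gradient Algorithm}

Algorithm~\ref{alg:main} takes its gradient steps in $\mathcal M$. The estimate is an average of solutions of linear minimization problems over $\mathcal X_1$.

\begin{algorithm}[h]
\caption{Moment Projected Gradient Algorithm for Linear BRLS}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An instance satisfying \eqref{eq:norm}, the triple $(U,V,W)$, $\rho$, $M_0\in\mathcal M$, $K$.
\FOR{$k=0,\dots,K-1$}
\STATE $x_k\leftarrow x_{M_k}$ and $A_k\leftarrow A_{M_k}$;
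\STATE $M_{k+1}\leftarrow\operatorname{Proj}_{\mathcal M}\big(M_k+\frac{\Delta}{\Lambda\sqrt K}A_k\big)$;
\ENDFOR
\RETURN $\hat x=\frac1K\sum_{k=0}^{K-1}x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F$ be affine and $C$ arbitrary. Given $\epsilon>0$, set $K=\lceil((n+1)\Delta\Lambda/\epsilon)^2\rceil$. Then Algorithm~\ref{alg:main} returns a $(\rho+\epsilon)$-approximate robust solution.
\end{theorem}

\begin{proof}
Put $t=\Delta/(\Lambda\sqrt K)$. For $M\in\mathcal M$, nonexpansiveness of the projection and Lemma~\ref{lem:key}(c) give
\[
\|M_{k+1}-M\|^2\le\|M_k-M\|^2-2t\langle A_k,M-M_k\rangle+t^2\Lambda^2 .
\]
Summing over $k$ and using Lemma~\ref{lem:key}(b), we obtain
\begin{equation}\label{eq:regret}
\frac1K\sum_k\E_Mq_{M_k}\le\frac1K\sum_k\langle A_k,M-M_k\rangle\le\frac{\Delta\Lambda}{\sqrt K}\le\frac{\epsilon}{n+1}\le\epsilon\,\Phi^* .
\end{equation}
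Let $\hat g=g(\hat x)=\frac1K\sum_kg_{M_k}$. Choose $\hat s$ attaining $\Phi(\hat g)$, and put $\hat\theta=\hat g+B\hat s$. Since $\|\hat\theta\|\le2$, the rank-one matrix $M$ generated by $(1,\hat s,\hat\theta)$ belongs to $\mathcal M$. For this $M$, Lemma~\ref{lem:key}(a) yields
\[
\frac1K\sum_k\E_Mq_{M_k}=\frac1K\sum_kq_{M_k}(\hat s,\hat\theta)
\ge2(\hat g+B\hat s)^\top\hat\theta-\|\hat\theta\|^2-\rho\,\Phi^*=\Phi(\hat g)-\rho\,\Phi^* .
\]
Together with \eqref{eq:regret}, this gives $\Phi(\hat g)\le(\rho+\epsilon)\Phi^*$.
\end{proof}

\begin{remark}[Cost of an Iteration]
The variables $u_i$ and $v_i$ depend on $\Gamma$ only through $b_i^\top\Gamma$. So the expectations in \eqref{eq:coeff} are finite sums involving the univariate normal density and distribution function, and no sampling is needed. The projection is a semidefinite program. As in \cite{ZhouChen}, we assume that convex problems over $\mathcal X$ can be solved efficiently, and we have written the steps in exact arithmetic.

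Finite precision suffices, for instance when $\mathcal X$ is a rational polytope. Lemma~\ref{lem:key} holds at every point of $\mathcal M$, so the $M_k$ may be kept rational and feasible. An error $\delta$ in the linear minimization, in $A_k$ or in the projection adds at most $\delta\cdot\mathrm{poly}(n,r,K)$ to the final bound. Overestimating $R$ by a constant factor changes $K$ by a constant factor.
\end{remark}

\begin{corollary}\label{cor:main}
For every fixed $\eta\in(0,1/2)$, a deterministic polynomial-time algorithm computes, for affine $F$ and arbitrary $C$, a pair with
\[
(2/\pi-\eta)\,\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi(\hat x)\le(\rho^*+\eta)\,\varphi^* .
\]
With the explicit triple \eqref{eq:explicit}, the last factor can be taken to be $1.3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon=\eta/2$ and a triple of cost below $\rho^*+\eta/2$ from Lemma~\ref{lem:finite}. This triple depends only on $\eta$. For \eqref{eq:explicit}, use $\rho=1.299$ and $\epsilon=0.001$. Obtain $\hat y$ from one call to the deterministic $(2/\pi-\eta)$-approximation algorithm for $\max_y\Theta(\hat x,y)$ in \cite[Lemma 4.4]{ZhouChen}.
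\end{proof}

\section{Hardness of Linear BRLS}\label{sec:hard}

We now show that $\rho^*$ cannot be lowered. Duality turns the absence of a cheap admissible triple into a three-dimensional obstruction. We then hide one of its three directions in a planted satisfiability instance.

\subsection{A Three-Dimensional Obstruction}

\begin{lemma}\label{lem:duality}
Let $1<\rho<\rho^*$. There are reals $t_1$ and $t_2\ne0$, a unit vector $(u_0,v_0)$, and finitely many pairs $(\beta_j,\xi_j)$, $j\in[J]$, with the following properties. Each $\xi_j$ has mean zero and takes at most two values, with dyadic probabilities. With $\sigma_j^2=\E\xi_j^2$ and
\[
H(u,v,w)=\sum_j\E|u\beta_j+v\xi_j+w\sigma_jN|,
\]
the numbers
\[
\Omega_0=t_1u_0+H(u_0,v_0,0),\qquad\Omega_1=\max_{u^2+v^2+w^2=1}\{t_1u+t_2v+H(u,v,w)\}
\]
satisfy $\Omega_0>\sqrt\rho\,\Omega_1$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of laws of triples with $\E U=1$, $\E V=0$ and cost at most $\rho$. The second-moment bound gives tightness and uniform integrability. So $\mathcal N$ is convex and weakly compact, and expectations of Lipschitz functions are continuous on it.

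Every member of $\mathcal N$ violates \eqref{eq:adm} for some pair $(\beta,\xi)$. By continuity, the probabilities of $\xi$ may be taken dyadic. By compactness, finitely many pairs suffice, say $J$. Record the left side minus the right side of \eqref{eq:adm} for each pair. This maps $\mathcal N$ onto a compact convex subset of $\R^J$ that misses the nonpositive orthant. Separation gives nonnegative weights whose weighted sum of differences is positive throughout $\mathcal N$. Absorbing the weights into the pairs, we get
\[
c:=\max_{\mathcal N}\E H(U,V,W)<H(1,1,0).
\]

Consider the supremum of $2\E H$ as a function of the right sides of the four constraints
\[
\E U=1,\qquad\E V=0,\qquad\E U^2\le\rho,\qquad\E(V^2+W^2)\le\rho .
\]
This function is concave, never equals $+\infty$, and is nondecreasing in its last two arguments. It is finite near $(1,0,\rho,\rho)$, since $\rho>1$ makes suitable point masses feasible. Hence it has a supergradient $(-2t_1,-2t_2,a_1,a_2)$ there, with $a_1,a_2\ge0$. Applying the supergradient inequality to point masses gives
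\[
P:=\sup_{u,v,w}\big\{2t_1u+2t_2v+2H(u,v,w)-a_1u^2-a_2(v^2+w^2)\big\}\le2c+2t_1-\rho(a_1+a_2).
\]
Thus $P<2S-\rho(a_1+a_2)$, where $S=t_1+H(1,1,0)$. This strict inequality survives a small increase of $a_1$ and $a_2$, so we may assume that both are positive. Since $P\ge0$, we have $S>0$ and
\[
P<2S-\rho(a_1+a_2)\le\frac{S^2}{\rho(a_1+a_2)} .
\]
Divide $t_1$ and all $\beta_j$ by $\sqrt{a_1}$, and divide $t_2$ and all $\xi_j$ by $\sqrt{a_2}$. Take $(u_0,v_0)=(\sqrt{a_1},\sqrt{a_2})/\sqrt{a_1+a_2}$. By homogeneity, $\Omega_1=\sqrt P$ and $\Omega_0=S/\sqrt{a_1+a_2}$, which gives the required inequality. Finally, $t_2=0$ would imply $\Omega_0\le\Omega_1$.
\end{proof}

\subsection{Reduction from Planted Satisfiability}

Let $Q$ be a distribution on $\{\pm1\}^k$, let $\lambda\in(0,1)$, and let $\chi\in\{\pm1\}^d$. A \emph{clause} consists of uniformly random distinct indices $i_1,\dots,i_k\in[d]$ and signs $\zeta_1,\dots,\zeta_k$. In the \emph{null model} the signs are uniform and independent. In the \emph{planted model}, $\zeta_a=Z_a\chi_{i_a}$. Here $Z$ is independent of the indices, is drawn from $Q$ with probability $1-\lambda$, and is uniform otherwise.

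\begin{conjecture}[special case of {\cite[Conjecture 1.5]{FPV}}]\label{conj}
Suppose that under $Q$ all products of one or two distinct coordinates have mean zero, and some product of three does not. Fix $\lambda\in(0,1)$. Then no randomized polynomial-time algorithm, given $O(d)$ independent clauses, distinguishes the null model from the planted model with probability at least $2/3$ for all large $d$ and all $\chi$.
\end{conjecture}

The conjecture in \cite{FPV} asserts more, namely that $\widetilde\Omega(d^{3/2})$ clauses are needed. That paper proves lower bounds of this kind for statistical algorithms.

We use only the \emph{Hadamard distribution}. It has $k=2^\nu-1$ coordinates $Z_a=(-1)^{a\cdot\omega}$, indexed by the nonzero $a\in\mathbb F_2^\nu$, where $\omega\in\mathbb F_2^\nu$ is uniform and $\nu\ge2$. For $a\ne a'$ we have $\E Z_a=\E Z_aZ_{a'}=0$ and $Z_aZ_{a'}Z_{a+a'}=1$.

\begin{lemma}\label{lem:flat}
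Let $\xi$ have mean zero, variance $\sigma^2$, finite support and dyadic probabilities, and let $\tau>0$. For all large $\nu$ there is $c\in\R^k$ such that $\|c\|=\sigma$, $\|c\|_\infty\le\tau$, and $c^\top Z$ has the law of $\xi$ under the Hadamard distribution.
\end{lemma}

\begin{proof}
Write $\xi=f(\omega_0)$, with $\omega_0$ uniform in a finite field $\mathbb K$ of characteristic two. The function
\[
\tilde f(\omega_0,\dots,\omega_{2e})=f(\omega_0+\omega_1\omega_2+\dots+\omega_{2e-1}\omega_{2e})
\]
on $\mathbb K^{2e+1}$ has the same law. Let $c$ be its vector of Fourier coefficients over $\mathbb F_2$. The constant coefficient vanishes, and $\|c\|=\sigma$ by Parseval's identity. For a nontrivial additive character $\psi$ of $\mathbb K$, every Fourier coefficient of $\psi(\omega_1\omega_2)$ has modulus $1/|\mathbb K|$. Expanding $f$ in characters therefore gives $\|c\|_\infty\le\sigma|\mathbb K|^{-e}$. Take $e$ large, and pad $c$ with zeros for larger $\nu$.
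\end{proof}

Fix the data of Lemma~\ref{lem:duality}. Given vectors $c^{jl}\in\R^k$ for $j\in[J]$ and $l\in[L]$, associate with each clause the $JL$ vectors
\begin{equation}\label{eq:columns}
b^{jl}=\frac1L\Big(\beta_j,\ \sqrt d\sum_ac^{jl}_a\zeta_a\mathbf e_{i_a}\Big)\in\R^{1+d}.
\end{equation}
Let $\bar h(\theta)=\E\sum_{j,l}|\theta^\top b^{jl}|$ in the planted model. For a unit vector $\theta=(u,z)$, put
\[
v=\chi^\top z/\sqrt d,\qquad w=\sqrt{\|z\|^2-v^2}.
\]
The next lemma compares $\bar h$ with $H$. It uses several scales $l$ because a single central limit estimate fails when $z$ is sparse.

\begin{lemma}\label{lem:embed}
For every $\delta>0$, there are $\nu$, $L$, $\lambda$ and vectors $c^{jl}$, all independent of $d$, such that for all large $d$, all $\chi$ and all unit $\theta$,
\[
\bar h(\theta)\le H(u,v,w)+\delta,\qquad\text{and}\qquad\bar h(\theta)\ge H(u,v,0)-\delta\ \text{ if }w=0 .
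\]
\end{lemma}

\begin{proof}
Let $\tau>0$ be small, let $L$ be large, and put $T_1=1$. Given $T_l$, use Lemma~\ref{lem:flat} to represent each $\xi_j$ by a vector $c^{jl}$ with $\|c^{jl}\|_\infty\le\tau/T_l$. Then choose $T_{l+1}>T_l$ with $\|c^{jl}\|_1\le\tau T_{l+1}$ for all $j$. After $L$ steps, pad all the vectors to a common $\nu$.

First suppose that $\lambda=0$ and that the indices are independent and uniform. The variables $Y_a=\sqrt d\,\chi_{i_a}z_{i_a}-v$ are then independent copies of a variable $Y$ with mean $0$ and variance $w^2\le1$. They are independent of $Z$, and
\[
L\,\theta^\top b^{jl}=u\beta_j+v\,(c^{jl})^\top Z+\sum_ac^{jl}_aZ_aY_a .
\]
If $w=0$, this gives $\bar h(\theta)=H(u,v,0)$. In general, write $Y=Y'+Y''+Y'''$, where the summands are the centered versions of
\[
Y1_{\{|Y|\le T_l\}},\qquad Y1_{\{T_l<|Y|\le T_{l+1}\}},\qquad Y1_{\{|Y|>T_{l+1}\}} .
\]
The sum involving $Y'''$ has mean absolute value at most $2\|c^{jl}\|_1/T_{l+1}\le2\tau$. The sum involving $Y''$ has mean absolute value at most
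\[
\sigma_j\big(\E Y^21_{\{T_l<|Y|\le T_{l+1}\}}\big)^{1/2}.
\]
These ranges are disjoint, so the average of this bound over $l$ is at most $\sigma_j/\sqrt L$.

For $Y'$ we use the $L^1$ Berry--Esseen theorem \cite[Chapter 4]{CGS}. It states that a sum of independent centered variables $X_a$ is within Wasserstein distance $O(\sum\E|X_a|^3/\sum\E X_a^2)$ of the centered normal law with the same variance, with an absolute constant. Conditionally on $Z$, the terms $c^{jl}_aZ_aY'_a$ are independent, centered and bounded by $2\tau$. Their total variance is at most $\sigma_j^2w^2$. Replacing their sum by a Gaussian therefore costs $O(\tau)$, and raising its variance to $\sigma_j^2w^2$ can only increase the mean absolute value. Altogether,
\[
\bar h(\theta)\le H(u,v,w)+O(J\tau)+L^{-1/2}\sum_j\sigma_j .
\]
Choose $\tau$ and $L$ so that the error is at most $\delta/2$.

The true clause distribution is within total variation distance $\lambda+k^2/d$ of the one just used. Under both distributions each index is uniform. Hence $\sum_{j,l}|\theta^\top b^{jl}|$ has $L^2$ norm at most $C_0=\sum_j(|\beta_j|+\max_l\|c^{jl}\|_1)$ under both. By coupling and Cauchy--Schwarz, its two expectations differ by at most $2C_0\sqrt{\lambda+k^2/d}$. This is at most $\delta/2$ for small $\lambda>0$ and large $d$.
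\end{proof}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}, and let $\rho<\rho^*$. No randomized polynomial-time algorithm returns a $\rho$-approximate robust solution with probability at least $3/4$ on every linear BRLS instance. This holds even when $\mathcal X$ is a cube.
\end{theorem}

\begin{proof}
We may assume $\rho>1$. Take the data of Lemma~\ref{lem:duality}, and choose $\delta>0$ with
\begin{equation}\label{eq:gap}
\Omega_0-3\delta-\sqrt\rho\,(\Omega_1+3\delta)\ge\delta .
\end{equation}
Apply Lemma~\ref{lem:embed}. Draw $\kappa d$ clauses, where the integer $\kappa$ is fixed below. Let the columns of $B$ be all their vectors \eqref{eq:columns}, divided by $\kappa d$. Set
\[
\mathcal X=[-1,1]^d,\qquad g(x)=(t_1,\ t_2x/\sqrt d).
\]
This is a BRLS instance with $C=-2B$ and $F=g-B\mathbf 1$.

Suppose that the clauses are planted. Then $\E h=\bar h$ and $\|b^{jl}\|^2=(\beta_j^2+d\sigma_j^2)/L^2$. For independent copies $X_1,\dots,X_p$ of a random vector $X$, symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give
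\[
\E\sup_{\|\theta\|\le1}\Big|\frac1p\sum_i|\theta^\top X_i|-\E|\theta^\top X|\Big|\le4\sqrt{\E\|X\|^2/p}.
\]
Apply this for each $(j,l)$ with $p=\kappa d$. The total bound is $O(\kappa^{-1/2})$, uniformly in $d$. So for a large constant $\kappa$, we have $|h-\bar h|\le\delta$ on the unit sphere with probability at least $0.99$. Round the data to rationals, changing $\sqrt{\Phi(g(x))}$ by at most $\delta$ on $\mathcal X$.

On this event, use \eqref{eq:dual} and Lemma~\ref{lem:embed}. Since $g(\chi)^\top\theta=t_1u+t_2v$, we get
\[
\sqrt{\Phi^*}\le\sqrt{\Phi(g(\chi))}\le\Omega_1+3\delta .
\]
For any $x\in\mathcal X$, the direction $\theta=(u_0,v_0\chi/\sqrt d)$ gives
\[
\sqrt{\Phi(g(x))}\ge\Omega_0-3\delta-|t_2|\,|\chi^\top x|/d .
\]
By \eqref{eq:gap}, every $\rho$-approximate robust solution $x$ satisfies $|\chi^\top x|/d\ge\delta':=\delta/|t_2|$.

Run the supposed algorithm and call its output $x$. If $x\notin\mathcal X$, answer ``null''. Otherwise fix three positions $a$, $a'$ and $a''=a+a'$, and average
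\[
\zeta_a\zeta_{a'}\zeta_{a''}\,x_{i_a}x_{i_{a'}}x_{i_{a''}}\in[-1,1]
\]
over $d$ fresh clauses. The mean is $0$ in the null model. In the planted model it is $(1-\lambda)(\chi^\top x/d)^3+O(1/d)$. Answer ``planted'' if the average exceeds $(1-\lambda)\delta'^3/2$ in absolute value.

By Chebyshev's inequality, the answer is correct with probability $1-o(1)$ in the null model and at least $0.99\cdot0.75-o(1)>2/3$ in the planted model. The test uses $(\kappa+1)d$ clauses, which contradicts Conjecture~\ref{conj}.
\end{proof}

\subsection{Hardness under $\mathrm P\ne\mathrm{NP}$}

A weaker lower bound needs no average-case assumption.

\begin{proposition}\label{prop:apx}
There is $\delta>0$ such that computing a $(1+\delta)$-approximate robust solution is NP-hard, even for obtuse $C$ and $m=1$.
\end{proposition}

\begin{proof}
For a cubic graph on $n$ vertices, estimating the maximum cut size $\mathrm{mc}$ to within $\delta_0n$ is NP-hard for some $\delta_0>0$ \cite{BK}. Let $E$ be the signed edge--vertex incidence matrix. For $T\in[0,9]$, consider
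\[
\mathcal X=[0,4],\qquad B=\begin{pmatrix}E\\ \mathrm{Id}_n\\0_{n\times n}\end{pmatrix},\qquad g(x)=\begin{pmatrix}0\\x\mathbf 1\\(x-T)\mathbf 1\end{pmatrix}.
\]
The matrix $C=-2B$ is obtuse, and $\Phi(g(x))/n=\psi(x)+(x-T)^2$, where
\[
\psi(x)=\frac1n\max_s\Big\{4\operatorname{cut}(s)+\sum_i(x+s_i)^2\Big\}.
\]
The function $\psi$ is even and convex. Changing $p$ entries of $s=\mathbf 1$ to $-1$ gains at most $12p$ and loses $4xp$. Hence $\psi(x)=(x+1)^2$ for $x\ge3$.

Let $x_T$ minimize $\psi(x)+(x-T)^2$ on $\mathcal X$, and let $G(T)$ be the minimum. Then $G(0)=1+4\,\mathrm{mc}/n$, $G(9)=50$ and $G(T)\le88$. Since $G$ is a Moreau envelope, $x_T$ is $1$-Lipschitz in $T$ and $G'(T)=2(T-x_T)$. Therefore
\[
1+4\,\mathrm{mc}/n=50-2\int_0^9(T-x_T)\,dT .
\]
By strong convexity, a $(1+\delta)$-approximate solution lies within $\sqrt{88\delta}$ of $x_T$. A Riemann sum with $\lceil\delta^{-1/2}\rceil$ points thus estimates $\mathrm{mc}/n$ to within $O(\sqrt\delta)$. This is below $\delta_0$ for small $\delta$.
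\end{proof}

\section{Sign-Structured Linear BRLS}\label{sec:sign}

Both sign-structured cases benefit from the classical connection between quadratic Boolean functions and network flows \cite{PR,BH}.

\subsection{Supermodular Linear BRLS}

\begin{proposition}
Let $C$ be acute. Then
\[
\Phi^*=\|B\mathbf 1\|^2+\min_{x\in\mathcal X,\ |f_{ij}|\le b_i^\top b_j}\Big\{\|g(x)\|^2+2\Big\|B^\top g(x)-\sum_{i<j}f_{ij}(\mathbf e_i-\mathbf e_j)\Big\|_1\Big\},
\]
and the optimal $x$ are the minimizers of $\varphi$. For rational data and a rational polytope $\mathcal X$, a global minimax point can be computed exactly in polynomial time.
\end{proposition}

\begin{proof}
For signs we have $s_is_j=1-|s_i-s_j|$. Hence
\[
\Phi(g)=\|g\|^2+\|B\mathbf 1\|^2+2\max_{s\in\{\pm1\}^n}\Big\{g^\top Bs-\sum_{i<j}b_i^\top b_j\,|s_i-s_j|\Big\}.
\]
The maximum is unchanged over $[-1,1]^n$, because rounding all coordinates at one uniform threshold in $[-1,1]$ preserves every term in expectation. Now write
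\[
b_i^\top b_j\,|s_i-s_j|=\max_{|f_{ij}|\le b_i^\top b_j}f_{ij}(s_i-s_j)
\]
and apply the bilinear minimax theorem. This gives the formula for each fixed $x$. Over a rational polytope the problem is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}. A minimum cut computation then gives an exact inner maximizer \cite{PR}.
\end{proof}

\subsection{Submodular Linear BRLS}

We use the randomized polynomial-time algorithm of Brakensiek, Huang, Potechin and Zwick \cite[Theorem 1.3]{BHPZ}, which refines \cite{LLZ}. In a digraph with nonnegative weights, it finds a directed cut whose expected weight is at least $0.87446$ times the maximum.

\begin{theorem}
Let $C$ be obtuse. With $O(\epsilon^{-2})$ calls to a randomized polynomial-time inner solver, one can compute a pair that satisfies, with probability at least $0.99$,
\[
0.874\,\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi(\hat x)\le\varphi^*/0.874+\epsilon .
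\]
\end{theorem}

\begin{proof}
Fix $x$. Each cross term of $\Theta(x,\cdot)$ has the form $-ay_iy_j=ay_i(1-y_j)-ay_i$ with $a\ge0$. Up to a constant, each linear term is a nonnegative multiple of $y_i$ or of $1-y_i$. So, up to a constant, $\Theta(x,y)$ is the capacity of a source--sink cut in a network. The source side of the cut consists of the source and $\{i:y_i=1\}$. Compute a maximum flow. By the max-flow min-cut theorem,
\[
\Theta(x,y)=\min_{y'}\Theta(x,y')+(\text{residual capacity of the cut defined by }y).
\]
The first term is nonnegative. Delete the residual arcs that enter the source or leave the sink. Moving the source into a vertex set and the sink out of it then never decreases the weight of its directed cut. Thus the algorithm of \cite{BHPZ} approximates $\max_y\Theta(x,y)$ with expected ratio at least $0.87446$. The best of $O(\log(1/\delta))$ runs has ratio at least $0.874$ with probability $1-\delta$.

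Use this solver in \cite[Algorithm 1]{ZhouChen}, with $\delta$ small enough for a union bound over all calls. As shown in the proof of \cite[Lemma 3.6]{ZhouChen}, after $K=O(\epsilon^{-2})$ steps the average iterate satisfies
\[
0.874\,\varphi(\hat x)\le\frac1K\sum_k\Theta(x_k,y_k)\le\frac1K\sum_k\Theta(x^*,y_k)+0.874\,\epsilon\le\varphi^*+0.874\,\epsilon .
\]
A final call at $\hat x$ gives $\hat y$.
\end{proof}

\begin{remark}
If $F=0$ and $C$ is a signed incidence matrix, then $C$ is obtuse and $2\Theta$ is the cut function of a graph. Under the Unique Games Conjecture, it is therefore NP-hard to attain any $\alpha$ above the Goemans--Williamson constant $0.8785\ldots$ \cite{KKMO}. The recent preprint \cite{OpenAI} states this Max-Cut hardness without the conjecture. So the ratio $0.874$ is within $0.005$ of this barrier.
\end{remark}

\section{Conclusion}\label{sec:concl}

For linear BRLS with a general noise matrix, a robust estimate can be computed within the factor $\rho^*+\eta$, where $1.2<\rho^*<1.3$, although the optimal value is NP-hard to estimate within any factor below $\pi/2$. The algorithmic guarantee is unconditional. Its optimality rests on Conjecture~\ref{conj}, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. We also have no closed form for $\rho^*$. The exact thresholds for obtuse matrices and the extension to nonlinear $F$ remain open.

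\end{document}
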